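\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\oV}{\overline{V}}
\newcommand{\oG}{\overline{G}}
\newcommand{\tO}{\widetilde{O}}

\title{\bf\Large Distributionally Robust Reinforcement Learning beyond Total Variation:\\ A Classification of the Learnable Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robust reinforcement learning agent that collects its own data sees only the training environment, but it is judged in the worst environment of a robust set. Lu, Zhong, Zhang and Blanchet showed that for total-variation balls this task is impossible in general, and that it becomes sample-efficient when the smallest optimal robust value is zero. We determine whether this vanishing minimal value assumption suffices for every smooth $f$-divergence, subject to a mild regularity condition. The answer depends on the function $\omega(z)=z(1-f'(z)/f'(\infty))$, and there are three cases. If $\omega\ge1$ on $(0,1)$ and $\omega\le1$ on $(1,\infty)$, an efficient algorithm finds an $\eps$-optimal robust policy in $\tO(\min\{H,\rho^{-1}\}H^2SA/\eps^2)$ episodes, where $\rho$ is the radius. Up to logarithms, this is at most the minimax cost of non-robust learning. The case includes the classical likelihood (reverse KL) set and the Neyman $\chi^2$ set, although their worst-case environments can inflate the probability of a state by an unbounded factor. In a second case the sample complexity is polynomial, but the rate $\eps^{-2}$ is unattainable. In the third case no polynomial bound holds. It contains every symmetric or bounded divergence in our class, and Hellinger and Jensen--Shannon balls require $e^{\Omega(\rho H)}$ episodes with three states. The upper bound in the first case rests on a new fact: on square roots of values, the robust Bellman operator is nonexpansive in the $L^2$ norm of the training dynamics.
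\end{abstract}

\section{Introduction}

Policies for reinforcement learning (RL) are often trained in one environment and deployed in another. A robust Markov decision process (RMDP) guards against the difference by evaluating a policy under the worst transition kernel in a ball around the training kernel \citep{iyengar,nilim}. When data come only from episodes in the training environment, the states that matter in the worst case may almost never be observed.

\citet{lu} proved that this makes learning impossible for total-variation (TV) balls. They also found a remedy. If some state has optimal robust value zero, as an absorbing failure state does, then $\tO(\min\{H,\rho^{-1}\}H^2SA/\eps^2)$ episodes suffice. Their argument uses a special feature of TV: nature sends all the mass it moves to the worthless state, so it never makes another state more likely. Other divergences lack this feature. \citet{he} therefore treat them by assuming a bounded ratio between worst-case and nominal visitation probabilities, a condition on the unknown dynamics. This leaves a basic question open:
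\begin{center}
\emph{For which divergences does a vanishing minimal value make robust RL\\ with interactive data collection sample-efficient?}
\end{center}
We answer it for smooth $f$-divergences. The answer has three parts.
\begin{itemize}
\item (\emph{Classification.}) We give explicit necessary and sufficient conditions on $f$ for polynomial sample complexity, and for the rate $\eps^{-2}$.
\item (\emph{Hardness.}) The assumption does not rescue the divergences that most resemble TV, such as the squared Hellinger distance.
\item (\emph{Solvable classes and an algorithm.}) It does rescue the likelihood set, at the rate that \citet{lu} obtained for TV, although the visitation ratio is unbounded.
\end{itemize}

\subsection{Contributions}

Normalize the generator so that $f(1)=f'(1)=0$ and, if $f'(\infty)$ is finite, $f'(\infty)=1$. In that case put $\omega(z)=z(1-f'(z))$. Table~\ref{tab} applies our results to common divergences.

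\paragraph{A complete criterion.} Polynomial sample complexity holds at all radii $\rho\in(0,1]$ if and only if $f'(\infty)<\infty$, $\omega(0+)>0$, and $\omega(z)=O(z^{1-\beta})$ at infinity for some $\beta>0$. The rate $\eps^{-2}$ holds, with a polynomial prefactor, if and only if $f'(\infty)<\infty$ and
\begin{equation}\label{eq:crit}
(z-1)\big(\omega(z)-1\big)\le0\qquad\text{for all }z>0
\end{equation}
(Corollary~\ref{cor:class}). The likelihood set $\{Q:\mathrm{KL}(P\|Q)\le\rho\}$ around the nominal law $P$ has $\omega\equiv1$, so it lies exactly on the boundary of \eqref{eq:crit}.

\paragraph{Hardness with a failure state.} For Hellinger, Jensen--Shannon and triangular balls of small fixed radius, accuracy of order $1/H$ needs $e^{\Omega(\rho H)}$ episodes with three states and two actions. We also show that a violation of \eqref{eq:crit} at a single point raises the exponent of $1/\eps$ above two (Theorem~\ref{thm:hard}).

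\paragraph{An efficient algorithm without coverage.} Under \eqref{eq:crit}, our algorithm \texttt{TAIL-VI} has regret
\[
\tO\Big(\sqrt{\min\{H,\rho^{-1}\}H^2SAK}\Big)
\]
for every number of episodes $K$, with no lower-order term (Theorem~\ref{thm:regret}). For $\rho\le1/H$ this is minimax optimal up to logarithms (Proposition~\ref{prop:opt}).

\begin{table}[t]
\centering\small
\renewcommand\arraystretch{1.25}
\begin{tabular}{|l|c|c|c|}
\hline
Divergence & $\omega(z)$ & Type & Episodes\\ \hline\hline
TV \citep{lu} & not smooth & -- & $\tO(\min\{H,\rho^{-1}\}H^2SA/\eps^2)$\\ \hline\hline
Likelihood (reverse KL) & $1$ & I & $\tO(\min\{H,\rho^{-1}\}H^2SA/\eps^2)$\\
Neyman $\chi^2$ & $1/z$ & I & same\\
Cressie--Read, order $\zeta<0$ & $z^\zeta$ & I & same\\ \hline
Mean of likelihood and Hellinger & $(1+\sqrt z)/2$ & II & polynomial, but not $\eps^{-2}$\\ \hline
Squared Hellinger & $\sqrt z$ & III & $e^{\Omega(\rho H)}$\\
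Cressie--Read, order $0<\zeta<1$ & $z^\zeta$ & III & $e^{\Omega(\rho H)}$\\
Jensen--Shannon & $z\log_2(1+1/z)$ & III & $e^{\Omega(\rho H)}$\\
Triangular & $4z/(1+z)^2$ & III & $e^{\Omega(\rho H)}$\\
KL, Pearson $\chi^2$ (cf.\ \citealp{he}) & $f'(\infty)=\infty$ & III & $e^{\Omega(\rho H)}$\\ \hline
\end{tabular}
\caption{Sample complexity under the vanishing minimal value assumption. The lower bounds hold for every sufficiently small radius, and the exponential ones at accuracy $1/\mathrm{poly}(H)$.}
\label{tab}
\end{table}

\subsection{Related Works}

\paragraph{Robust RL with interactive data collection.} Our protocol and assumption are those of \citet{lu}. Failure states were used for TV sets by \citet{panaganti} and \citet{liuxu}, and the effective horizon $\min\{H,\rho^{-1}\}$ goes back to \citet{shi}. \citet{he} prove regret bounds for TV, KL and Pearson $\chi^2$ sets that scale with the visitation ratio, and they give exponentially hard instances when that ratio is not controlled. \citet{ghosh26} treat divergence balls in games, restricting them to the nominal support and using a decoupling coefficient. We know of no earlier polynomial guarantee for a smooth divergence that needs no condition of this kind.\footnote{\citet{ghosh25} state a polynomial bound for Pearson $\chi^2$ balls without structural assumptions. By Theorem~\ref{thm:hard}(b), such a bound cannot hold in that generality.} In our results, polynomial sample complexity requires that the ball \emph{allow} support shift.

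\paragraph{Risk-sensitive and non-robust online RL.} Regret bounds for iterated risk measures carry factors exponential in the horizon \citep{du,xu,liang}. Our simplest hard instance is a chain like that of \citet{du}. Optimism by shifting an empirical distribution appears in \citet{keramati} and \citet{liang}. We obtain linear dependence on $S$ by the profile-counting argument of \citet{zhang}. The non-robust minimax regret is $\sqrt{H^3SAK}$ up to logarithms \citep{domingues,zhang}.

\paragraph{The choice of divergence.} Likelihood sets are among the original RMDP models \citep{nilim}, and they have a statistical optimality property in static problems \citep{vanparys}. Duality for $f$-divergence balls is developed by \citet{bental}. \citet{bayraksan} sort divergences by whether the worst case can create a scenario or suppress one. In their language, our criterion implies that a polynomially learnable smooth divergence can create scenarios and cannot suppress them.

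\subsection{Notations}
We write $[H]=\{1,\dots,H\}$, $x_+=\max\{x,0\}$ and $x_-=(-x)_+$. The letters $c,C$ denote positive constants that depend only on $f$ and may change from line to line. The notation $\tO$ hides such constants and logarithmic factors.

\section{Preliminaries}

\subsection{Robust Markov Decision Processes}

An RMDP has a set $\cS$ of $S$ states, a set $\cA$ of $A$ actions, a horizon $H$, a fixed initial state $s_1$, known rewards $R_h(s,a)\in[0,1]$, and unknown nominal kernels $P_h^\star(\cdot|s,a)$. The robust set is $\cS\times\cA$-rectangular with radius $\rho\in(0,1]$. The robust value of a Markov policy $\pi$ then satisfies $V^\pi_{H+1}=0$ and
\[
V_h^\pi(s)=\E_{a\sim\pi_h(\cdot|s)}\Big[R_h(s,a)+\min\big\{\E_Q[V_{h+1}^\pi]:D_f(Q\|P_h^\star(\cdot|s,a))\le\rho\big\}\Big].
\]
The optimal value $V_h^\star$ satisfies the same recursion with a maximum over $a$ \citep{iyengar}. Here $Q$ ranges over all distributions on $\cS$, and
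\[
D_f(Q\|P)=\sum_{s:P(s)>0}P(s)f\Big(\frac{Q(s)}{P(s)}\Big)+m\sum_{s:P(s)=0}Q(s),\qquad m=\lim_{z\to\infty}f'(z),
\]
with $f(0)=f(0+)$ and $\infty\cdot0=0$.

\begin{definition}[Regular divergences and their types]\label{def:type}
Let $f\in C^2(0,\infty)$ satisfy $f''>0$ and $f(1)=f'(1)=0$. If $m<\infty$, rescale so that $m=1$ and set $\omega(z)=z(1-f'(z))>0$. We call $f$ \emph{regular} if $m=\infty$, or if $\omega$ is monotone near $0$ and monotone near $\infty$. A regular $f$ is of
\begin{itemize}
\item \emph{type I} if $m=1$ and \eqref{eq:crit} holds;
\item \emph{type II} if $m=1$, \eqref{eq:crit} fails, $\omega(0+)>0$, and $\omega(z)=O(z^{1-\beta})$ as $z\to\infty$ for some $\beta>0$;
\item \emph{type III} otherwise.
\end{itemize}
\end{definition}

If $m=1$ and $f(0)<\infty$, then $z|f'(z)|\le f(0)-f(z)\to0$ as $z\to0$, so $\omega(0+)=0$. A symmetric divergence has $f(0)=m$, and a bounded one has $f(0)<\infty$. Hence every regular divergence that is symmetric or bounded is of type III.

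\begin{assumption}[Vanishing minimal value; \citealp{lu}]\label{ass}
$\min_sV_1^\star(s)=0$.
\end{assumption}

Since $\min_sV_h^\star(s)\ge\min_sV_{h+1}^\star(s)$ and $0\le V_h^\pi\le V_h^\star$, the assumption gives $\min_sV_h^\pi(s)=0$ for all $h$ and $\pi$.

\paragraph{The robust expectation.} Let $m=1$ and $\phi(z)=z-1-f(z)$. This function is increasing and strictly concave, with $\phi(1)=0$ and $\phi'(z)=\omega(z)/z$. For a distribution $P$ on a finite set and $V\ge0$, define
\begin{equation}\label{eq:sigma}
\sigma_P(V)=\min\big\{\E_P[ZV]:\ Z\ge0,\ \E_P[Z]\le1,\ \E_P[\phi(Z)]\ge-\rho\big\}.
\end{equation}
The operator $\sigma_P$ is monotone and $1$-Lipschitz in the supremum norm. Put $\kappa=\sigma_P(1)$. By Jensen's inequality, $\kappa=\phi^{-1}(-\rho)$ whenever $-\rho\ge\phi(0+)$.

\begin{proposition}[Sub-probability form and duality]\label{prop:dual}
Let $m=1$.
\begin{enumerate}
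\item[(a)] If $\min_sV(s)=0$, then $\min\{\E_Q[V]:D_f(Q\|P)\le\rho\}=\sigma_P(V)$.
\item[(b)] Let $f$ be of type I or II and let $V>0$. With $g_{\lambda,\mu}(t)=\min_{z>0}\{z(t+\lambda)-\mu\phi(z)\}$,
\begin{equation}\label{eq:dual}
\sigma_P(V)=\max_{\lambda\ge0,\ \mu>0}\big\{\E_P[g_{\lambda,\mu}(V)]-\lambda-\mu\rho\big\}.
\end{equation}
For a maximizing pair, let $z(t)=g_{\lambda,\mu}'(t)=(\phi')^{-1}((t+\lambda)/\mu)$. Then $Z=z(V)$ is the unique minimizer in \eqref{eq:sigma}, and
\begin{equation}\label{eq:kkt}
Z(V+\lambda)=\mu\,\omega(Z),\qquad\lambda\,\E_P[Z-1]=0.
\end{equation}
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:dual}. Each $g_{\lambda,\mu}$ is increasing. So in case (b), $\sigma_P(V)$ depends only on the law of $V$ and respects stochastic dominance.

\subsection{Robust RL with Interactive Data Collection}

In episode $k\in[K]$ the learner selects a Markov policy $\pi^k$, runs it from $s_1$ under $P^\star$, and observes the trajectory. Its regret is
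\[
\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^\star(s_1)-V_1^{\pi^k}(s_1)\big).
\]
The sample complexity $N_{f,\rho}(S,A,H,\eps)$ is the least $K$ for which some algorithm returns a policy $\widehat\pi$ with $V_1^\star(s_1)-V_1^{\widehat\pi}(s_1)\le\eps$, with probability at least $3/4$, in every RMDP of these dimensions that satisfies Assumption~\ref{ass}.

\section{Hardness Results: When a Vanishing Minimal Value Is Not Enough}

\begin{theorem}[Lower bounds]\label{thm:hard}
For every regular $f$ there is $\rho_0>0$ such that the following hold for each $\rho\in(0,\rho_0]$.
\begin{enumerate}
\item[(a)] If $f$ is of type III, then for every $p>0$ there are $\eps_n\to0$ and $H_n=O(\log(1/\eps_n))$ with $N_{f,\rho}(3,2,H_n,\eps_n)\ge\eps_n^{-p}$.
\item[(b)] If $m=1$ and $\omega(z)=O(z^\zeta)$ as $z\to0$ for some $\zeta\in(0,1]$, then
\[
N_{f,\rho}\big(3,2,H,\,cH^{1-1/\zeta}\big)\ge\tfrac14e^{c\rho H}\qquad\text{for all }H\ge4,
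\]
where $c$ may also depend on $\zeta$. The same holds with $\zeta=1$ if $m=\infty$ and $f(0)<\infty$.
\item[(c)] If $f$ is of type II, there are $p>2$, $\eps_n\to0$ and $S_n,H_n\le\mathrm{polylog}(1/\eps_n)$ with $N_{f,\rho}(S_n,2,H_n,\eps_n)\ge\eps_n^{-p}$.
\end{enumerate}
In (a) and (c), the implicit constants may depend on $f$, $\rho$ and $p$.
\end{theorem}

The proof is in Appendix~\ref{app:hard}. Each instance hides one decision at a state that is rare in training and much more likely in the worst case. Nature steers toward that state only if the competing branches have higher value. By \eqref{eq:kkt} with $\lambda=0$, a branch that nature reweights by $z$ contributes to the parent's value in proportion to $\omega(z)$.

If $\omega(0+)=0$, nature can nearly delete a competing branch, and that branch then adds almost nothing to the value. Repeating this at every step gives an exponentially rare decision with a large effect. If $\omega(0+)>0$, the competing branches keep adding value, which dilutes the hidden decision. Part (c) therefore needs a different construction, in which many paths lead to the same decision.

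\section{The Solvable Cases, an Efficient Algorithm, and Its Analysis}

\subsection{Nonexpansiveness under the Training Dynamics}

The usual analysis propagates errors along the worst-case kernel and then changes measure to the nominal one. That fails here: for every $f$ with $m=1$, the density $Z$ is unbounded even when $S=H=3$ (see Step 3 of Appendix~\ref{app:chain}). We change the scale on which errors are measured.

\begin{proposition}[Nonexpansiveness]\label{prop:nonexp}
Let $f$ be of type I or II. There are $\alpha\in[1/2,1)$ and $p\in[2,\infty)$, depending only on $f$, such that
\[
\big|\sigma_P(V)^\alpha-\sigma_P(V')^\alpha\big|\le\big\|V^\alpha-V'^\alpha\big\|_{L^p(P)}
\]
for all $\rho$, $P$ and $V,V'\ge0$. For type I one can take $\alpha=1/2$ and $p=2$.
\end{proposition}

The proof is in Appendix~\ref{app:nonexp}. For type I its core is the following consequence of \eqref{eq:kkt} and \eqref{eq:crit}:
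\begin{equation}\label{eq:key}
\E_P[Z^2V]-\E_P[ZV]=\mu\,\E_P[(Z-1)\omega(Z)]-\lambda\,\E_P[(Z-1)^2]\le\mu\,\E_P[Z-1]\le0.
\end{equation}
So the second moment of $Z$, weighted by $V/\sigma_P(V)$, is at most one. Nature can make a state much more likely only if its value is correspondingly small. Since the constant is exactly one, nothing accumulates over the horizon.

\subsection{Algorithm Design: TAIL-VI}

Given $K$ and $\delta\in(0,1)$, set
\[
\tau=\frac1{HK},\qquad L=2\sum_{i=0}^H\kappa^i,\qquad\iota=\log\frac{8S^2AHK}{\delta}.
\]
Convexity of $\phi^{-1}$ gives $1-\kappa\ge c\rho$, so $L\le C\min\{H,\rho^{-1}\}$.

We identify a finitely supported law on $[\tau,L]$ with its tail $G(t)=\Pr(V>t)$, $t\in[\tau,L)$, and write $\sigma(G)$ for its value under \eqref{eq:sigma}. Define a distance and a shift by
\[
d(G,G')=\sup_t\big|\arcsin\sqrt{G(t)}-\arcsin\sqrt{G'(t)}\big|,\qquad
(T_\theta G)(t)=\sin^2\Big(\min\Big\{\arcsin\sqrt{G(t)}+\theta,\frac\pi2\Big\}\Big).
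\]
Then $T_\theta G$ is again such a tail, and it dominates every $G'$ with $d(G,G')\le\theta$.

\paragraph{Tail-shifted value iteration (\texttt{TAIL-VI}).} Episode $k$ has three stages.
\begin{enumerate}
\item \emph{Estimation.} Let $n=n_h^k(s,a)$ be the largest power of two not exceeding the number of earlier visits to $(h,s,a)$, with $n=0$ if there were none. Let $\widehat P_h^k(\cdot|s,a)$ be the empirical law of the first $n$ observed successors.
\item \emph{Optimistic planning.} Set $\oV_{H+1}^k=\tau$. For $h=H,\dots,1$ and each $(s,a)$, let $\widehat G$ be the tail of $\oV_{h+1}^k$ under $\widehat P_h^k(\cdot|s,a)$. Put $\oG=T_{\sqrt{\iota/n}}\widehat G$, or $\oG\equiv1$ if $n=0$, and set
\[
\overline Q_h^k(s,a)=\min\big\{R_h(s,a)+\tau+\sigma(\oG),\,L\big\},\qquad\oV_h^k(s)=\max_a\overline Q_h^k(s,a).
\]
\item \emph{Execution.} Run a deterministic policy $\pi^k$ that is greedy for $\overline Q^k$.
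\end{enumerate}
The output is a uniformly random one of $\pi^1,\dots,\pi^K$. Each backup needs one sort and a convex program in at most $S+1$ variables. For the likelihood set this program reduces to the scalar problem $\max_{\lambda\ge0}\{\exp(\E\log(V+\lambda)-\rho)-\lambda\}$.

\subsection{Theoretical Guarantees}

\begin{theorem}[Regret of \texttt{TAIL-VI}]\label{thm:regret}
Under Assumption~\ref{ass}, for all $\rho\in(0,1]$ and $K\ge1$, the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] If $f$ is of type I, then $\mathrm{Regret}(K)\le C\iota^4\sqrt{\min\{H,\rho^{-1}\}H^2SAK}$.
\item[(b)] If $f$ is of type II, then $\mathrm{Regret}(K)\le CH^2K\,(SA\iota^3/K)^{1/(2p)}$, with $p$ as in Proposition~\ref{prop:nonexp}.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:regret}. Together with Theorem~\ref{thm:hard} it gives the classification.

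\begin{corollary}[Classification]\label{cor:class}
Let $f$ be regular, and consider $\eps\in(0,1/2]$.
\begin{enumerate}
\item[(a)] $N_{f,\rho}\le\mathrm{poly}(S,A,H,1/\eps)$ for every $\rho\in(0,1]$ if and only if $f$ is of type I or II.
\item[(b)] $N_{f,\rho}\le\mathrm{poly}(S,A,H,\log(1/\eps))\,\eps^{-2}$ for every $\rho\in(0,1]$ if and only if $f$ is of type I. In that case $N_{f,\rho}=\tO(\min\{H,\rho^{-1}\}H^2SA/\eps^2)$.
\end{enumerate}
Both statements hold whether or not the polynomials may depend on $\rho$.
\end{corollary}

\begin{proof}
Necessity is Theorem~\ref{thm:hard}(a) and (c). For sufficiency, take $\delta=1/8$ and choose $K$ so that the bound of Theorem~\ref{thm:regret} is at most $\eps K/8$. By Markov's inequality, the output is $\eps$-optimal with probability at least $3/4$.
\end{proof}

\begin{proposition}[Optimality at small radii]\label{prop:opt}
Let $f$ be of type I and $\rho\le1/H$. Suppose $A\ge2$ and $S=3+(A^j-1)/(A-1)\ge6$ for an integer $j\le H/3$, and let $K\ge HSA$. Then every algorithm has expected regret at least $c\sqrt{H^3SAK}$ on some RMDP satisfying Assumption~\ref{ass}.
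\end{proposition}

The proof is in Appendix~\ref{app:opt}.

\section{Conclusions and Discussions}

Under the vanishing minimal value assumption, the generator of a regular divergence determines whether interactive robust RL has the standard rate, a slower polynomial rate, or no polynomial rate. In particular, a bounded visitation ratio is not needed for the standard rate.

Several questions remain. We do not determine the optimal dependence on $H$ for type I when $\rho\gg1/H$, or the exact exponent for type II. The lower bounds of Theorem~\ref{thm:hard} cover all radii below a threshold that depends on $f$, and a particular large radius may be easier. Generators with kinks, such as that of TV, are outside the classification.

\appendix

\section{Proofs for Properties of the Robust Expectation}

In this appendix $\E=\E_P$, and $Z$ is defined on the support of $P$.

\subsection{Proof of Proposition~\ref{prop:dual}}\label{app:dual}

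(a) For $Z=Q/P$ we have $D_f(Q\|P)=\E f(Z)+1-\E Z=-\E\phi(Z)$. So every $Q$ in the ball gives a feasible $Z$, and $\E_QV\ge\E[ZV]$. Conversely, given a feasible $Z$, put the missing mass $1-\E Z$ on a state where $V=0$. The resulting $Q$ lies in the ball because $\phi$ is increasing, and $\E_QV=\E[ZV]$.

(b) Since $\omega(0+)>0$, we have $\phi(0+)=-\infty$, and $\phi'$ is a decreasing bijection of $(0,\infty)$. The feasible set is compact and consists of positive vectors, so $\sigma_P(V)>0$. A constant $Z\in(\kappa,1)$ is strictly feasible. Hence strong duality holds, with attained multipliers $\lambda,\mu\ge0$, for the Lagrangian
\[
\E[Z(V+\lambda)-\mu\phi(Z)]-\lambda-\mu\rho.
\]
The dual value at $\mu=0$ is $-\lambda\le0$, so $\mu>0$. Every primal minimizer minimizes the strictly convex Lagrangian, and therefore solves $V+\lambda=\mu\phi'(Z)$. This equation and complementary slackness give \eqref{eq:kkt}. \qed

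\subsection{Proof of Proposition~\ref{prop:nonexp}}\label{app:nonexp}

\paragraph{Step 1: reduction to a moment bound.} Suppose that for some $q\in(1,2]$ and $s\in(0,1]$ the minimizer always satisfies
\begin{equation}\label{eq:moment}
\E[Z^qV^s]\le\sigma_P(V)^s\qquad(V>0).
\end{equation}
Put $\alpha=1-s/q$ and $p=q/(q-1)$. The minimizer is unique, so by Danskin's theorem $\sigma_P$ is differentiable at $V>0$ with gradient $PZ$. The derivative of $U\mapsto\sigma_P(U^{1/\alpha})^\alpha$ in a direction $\dot U$ is therefore
\[
\E\big[Z\,(V/\sigma_P(V))^{s/q}\,\dot U\big],\qquad V=U^{1/\alpha}.
\]
By H\"older's inequality and \eqref{eq:moment}, its absolute value is at most $\|\dot U\|_{L^p(P)}$. Integrating along a segment proves the claim for positive $V,V'$, and continuity extends it to $V,V'\ge0$. For type I, \eqref{eq:key} is \eqref{eq:moment} with $q=2$ and $s=1$.

\paragraph{Step 2: the moment bound for type II.} The ratio $|f'(z)|/|1-1/z|$ extends to a positive continuous function on $(0,\infty)$, with limits $\omega(0+)>0$ at $0$ and $1$ at $\infty$. So there is $\gamma\in(0,1/2]$ with $|f'(z)|\ge2\gamma|1-1/z|$ for all $z$. For a small $t\in(0,1)$ define
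\[
\chi(z)=1-\gamma+\frac\gamma z,\qquad F(z)=\frac{\phi'(z)}{\chi(z)},\qquad k(z)=\frac{z(z^t-1)}{t(z-1)},\quad k(1)=1.
\]
Concavity of $z^t$ and convexity of $z^{1+t}$ show that $k(z)$ lies between $1$ and $z$. We claim that for small $t$,
\begin{equation}\label{eq:cross}
(z-1)\big[\gamma(F(z)-1)+t(F(z)k(z)-1)\big]\le0\qquad(z>0).
\end{equation}
There are three ranges.
\begin{itemize}
\item If $z<1$, then $F-1\ge\gamma(1-z)/(z\chi)\ge\gamma(1-z)$ and $Fk\ge z$. The bracket is nonnegative when $t\le\gamma^2$.
\item If $1<z\le\gamma^2/t$, then $1-F\ge\gamma(z-1)/z$ and $Fk\le z$. The bracket is nonpositive.
\item If $z>\gamma^2/t\ge2$, then $F\le1$, $F\le Cz^{-\beta}$ and $k\le2z^t\log z$. Hence $Fk\le1$ throughout this range once $t\le\beta/2$ is small enough.
\end{itemize}
This proves \eqref{eq:cross}. Now use $z^{1+t}/\chi-z=(z-1)(\gamma+tk)/\chi$ and $V=\mu\phi'(Z)-\lambda$ to write
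\[
\E\Big[\frac{Z^{1+t}V}{\chi(Z)}\Big]-\sigma_P(V)
=\mu\,\E\big[(Z-1)F(Z)(\gamma+tk(Z))\big]-\lambda\,\E\Big[(Z-1)\frac{\gamma+tk(Z)}{\chi(Z)}\Big].
\]
By \eqref{eq:cross}, the first expectation on the right is at most $(\gamma+t)\E[Z-1]\le0$. The second is at least $(\gamma+t)\E[Z-1]$, because $k-1$ and $1-\chi$ have the sign of $z-1$. Since $\lambda\E[Z-1]=0$, the right side is nonpositive. Finally $\E[Z\chi(Z)]\le1$, so Cauchy--Schwarz gives
\[
\big(\E[Z^{1+t/2}V^{1/2}]\big)^2\le\E[Z\chi(Z)]\;\E\big[Z^{1+t}V/\chi(Z)\big]\le\sigma_P(V).
\]
This is \eqref{eq:moment} with $q=1+t/2$ and $s=1/2$. \qed

\section{Proofs for Hardness Results}\label{app:hard}

\subsection{Two Lemmas}

Every instance has an absorbing \emph{fail state} with reward zero, so Assumption~\ref{ass} holds. A \emph{sink of value} $y\in[0,1]$ pays $y$ and moves to the fail state. All other rewards are zero, and unspecified transitions lead to the fail state. A deterministic move to a state of value $y$ has robust expectation $\kappa y$, where we set $\kappa=1$ if $m=\infty$. For Theorem~\ref{thm:hard} we take $\rho_0\le1/4$, so that $\kappa\ge1/2$.

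\begin{lemma}[Prescribing the worst case]\label{lem:gadget}
Let $P$ put mass $p_i>0$ on state $i$, and let $z_i>0$ satisfy $\sum_ip_iz_i=1$ and $\sum_ip_if(z_i)=\rho$. Suppose $V\ge0$ on $\cS$ and $V(i)=y(1-\gamma f'(z_i))$ on the support of $P$, where $y,\gamma>0$ and $\gamma m\ge1$. Then $Q=(p_iz_i)_i$ minimizes $\E_QV$ over the ball.
\end{lemma}

\begin{proof}
Let $Q'$ in the ball have masses $p_iz_i'$ on the support and total mass $u$ off it. Convexity gives $\sum_ip_if'(z_i)(z_i'-z_i)\le-mu$, and $u=0$ if $m=\infty$. Thus $\E_{Q'}V-\E_QV\ge y(-u+\gamma mu)\ge0$.
\end{proof}

\begin{lemma}[A hidden decision]\label{lem:hidden}
Consider two RMDPs, indexed by $a^\star\in\{0,1\}$, in which actions matter only at one state $s^\circ$ at one step. There, action $a^\star$ leads to a sink of value $v/\kappa$, where $0<v\le1/2$, and the other action leads to the fail state. The two RMDPs are otherwise equal. Let $\mathsf P$ be the nominal probability of reaching this decision, and let $\mathsf Q$ be the probability under a kernel that attains all minima in the recursion for $V^\star$. Then accuracy $\eps\le v\mathsf Q/3$ requires more than $1/(4\mathsf P)$ episodes.
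\end{lemma}

\begin{proof}
The optimal value of $s^\circ$ is $v$. Evaluate any policy $\pi$ under the minimizing kernel, as in the performance difference lemma of \citet{lu}. This gives
\[
V_1^\star(s_1)-V_1^\pi(s_1)\ge v\,\mathsf Q\,\pi(1-a^\star|s^\circ).
\]
If $K\le1/(4\mathsf P)$, then with probability at least $3/4$ the decision is never reached. On that event the output has the same law in both RMDPs. So in one of them, with probability at least $3/8$, the output puts mass at least $1/2$ on the wrong action and loses at least $v\mathsf Q/2>\eps$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}(a) and (b)}\label{app:chain}

\paragraph{Step 1: a chain.} Fix $z_-\in(0,1/2]$. For $\eta\in(0,1)$ let $z_+=(1-\eta z_-)/(1-\eta)$. The quantity $\eta f(z_-)+(1-\eta)f(z_+)$ is continuous in $\eta$, vanishes at $\eta=0$, and is at least $\eta f(1/2)$. So for small $\rho$ it equals $\rho$ at some $\eta\le\rho/f(1/2)$. Since $z_+\le1/(1-\eta)$, we can choose $\rho_0$, independently of $z_-$, so that $\eta\le1/2$ and $f'(z_+)\le1/2$.

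Put $\gamma=1$ if $m=1$, and $\gamma=\min\{1,1/|f'(z_-)|\}$ if $m=\infty$. Let
\begin{equation}\label{eq:r}
r=\frac{1-\gamma f'(z_-)}{1-\gamma f'(z_+)}\ge1,\qquad\text{so that}\qquad
rz_-\le\begin{cases}2\omega(z_-),&m=1,\\4z_-,&m=\infty.\end{cases}
\end{equation}
Let $H=n+2$ and
\[
v_{n+1}=\frac{e^{-n\eta rz_-}}{2r},\qquad v_h=(1-\eta z_-+\eta rz_-)\,v_{h+1}\quad(h\le n).
\]
The three states are $s^\circ=s_1$, a sink whose value depends on the step, and the fail state. At step $h\le n$, the state $s^\circ$ stays put with probability $1-\eta$. Otherwise it moves to the sink, whose value is then $rv_{h+1}\le1$. The hidden decision is at step $n+1$, with $v=v_{n+1}$.

By Lemma~\ref{lem:gadget} and backward induction, $V_h^\star(s^\circ)=v_h$, and the worst case stays at $s^\circ$ with probability $1-\eta z_-$. Hence $\mathsf P\le e^{-n\eta}$ and $\mathsf Q=(1-\eta z_-)^n\ge e^{-2n\eta rz_-}$. Lemma~\ref{lem:hidden} gives
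\begin{equation}\label{eq:chain}
N_{f,\rho}(3,2,n+2,\eps_n)\ge\tfrac14e^{n\eta}=\tfrac14(6r\eps_n)^{-1/(3rz_-)},\qquad\eps_n=\frac{e^{-3n\eta rz_-}}{6r}.
\end{equation}

\paragraph{Step 2: choosing $z_-$.} If $m=\infty$ or $\omega(0+)=0$, then by \eqref{eq:r} we can fix $z_-$ with $1/(3rz_-)>p$. Letting $n\to\infty$ in \eqref{eq:chain} proves (a) in these cases.

For (b), take $z_-=n^{-1/\zeta}$. Then $rz_-\le C/n$, so $\eps_n\ge cn^{1-1/\zeta}$. The hypothesis implies $f(0)<\infty$. Also $f(z_+)\le(z_+-1)/2\le\eta$, so $\rho\le\eta(f(0)+1)$. Now (b) follows from \eqref{eq:chain}.

\paragraph{Step 3: one rare transition.} Let $m=1$, and let $z_+$ be so large that $f(z_+)\ge z_+/2$. For $u\in(0,1/2]$ put $z_-=(1-u)/(1-u/z_+)\in[1-u,1)$. By continuity, some such $u$ satisfies
\[
(u/z_+)f(z_+)+(1-u/z_+)f(z_-)=\rho.
\]
The left side is at most $u+f(1-u)\le Cu$, so $u\ge c\rho$.

Let $H=3$. At step $1$, the state $s^\circ=s_1$ stays put with probability $u/z_+$ and otherwise moves to a sink of value $1/2$. The decision is at step $2$, with $v=\phi'(z_+)/(2\phi'(z_-))\ge c\phi'(z_+)$. Lemma~\ref{lem:gadget} with $\gamma=1$ gives $\mathsf Q=u$, while $\mathsf P=u/z_+$. So accuracy $c\rho\,\phi'(z_+)$ requires at least $z_+/4$ episodes.

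In the remaining case of type III, $\phi'(z)$ is not $O(z^{-\beta})$ for any $\beta>0$. For each $n$ we can then choose $z_+\ge n^n$ with $\phi'(z_+)\ge z_+^{-1/n}$. With $\eps_n=c\rho z_+^{-1/n}\to0$ we get $N_{f,\rho}(3,2,3,\eps_n)\ge(c\rho/\eps_n)^n/4$, which exceeds $\eps_n^{-p}$ for large $n$. \qed

\subsection{Proof of Theorem~\ref{thm:hard}(c)}

\paragraph{Step 1: a violation with negative drift.} For $\gamma\ge1$ write $x=x(z)=1-\gamma f'(z)$, and define
\[
\Psi_1(z)=(z-1)(zx-1),\qquad\Psi_2(z)=z^2x\log x-z(x-1).
\]
Let \eqref{eq:crit} fail at $z_0$. Then $\gamma^\star=(1-1/z_0)/f'(z_0)>1$, and
\[
\Psi_1(z_0)=z_0(z_0-1)f'(z_0)(\gamma^\star-\gamma).
\]
At $\gamma=\gamma^\star$ we have $x(z_0)=1/z_0$ and $\Psi_2(z_0)=z_0-1-z_0\log z_0<0$. Fix $\gamma\in(1,\gamma^\star)$ close enough to $\gamma^\star$ that $x(z_0)>0$ and $\Psi_1(z_0)>0>\Psi_2(z_0)$.

Take $z_1$ close to $1$ on the side opposite to $z_0$, and let $\nu$ be the law on $\{z_0,z_1\}$ with mean one. The mass $\nu(z_0)$ is of order $|z_1-1|$, whereas $\Psi_1(z_1)$ and $\Psi_2(z_1)$ are $O((z_1-1)^2)$. So we can fix $z_1$ with $x(z_1)>0$ and
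\[
c_1:=\E_\nu\Psi_1>0,\qquad c_2:=-\E_\nu\Psi_2>0.
\]

Put $\eta=\rho/\E_\nu f$. Let $Z$ have law $(1-\eta)\delta_1+\eta\nu$, so that $\E Z=1$ and $\E f(Z)=\rho$. Define
\[
\bar x=\E[Zx(Z)]=1+\eta\,\E_\nu[z(x-1)],\qquad X=x(Z)/\bar x.
\]
Then $\E[ZX]=1$ and $\E[Z^2X]=1+\eta c_1/\bar x$. Let $\widetilde\E$ denote expectation under the law tilted by $Z^2X/\E[Z^2X]$, a standard device for branching random walks. As $\eta\to0$,
\[
\widetilde\E\log X=\eta\,\E_\nu[z^2x\log x]-\log\bar x+O(\eta^2)=-c_2\eta+O(\eta^2),\qquad\widetilde\E\log^2X\le C\eta.
\]

Let $\mathbf Z$ and $\mathbf X$ be the products of $\lceil T/\eta\rceil$ independent copies of the pair $(Z,X)$. Call an outcome \emph{good} if $e^{-2c_2T}\le\mathbf X\le e^{-c_2T/2}$. Chebyshev's inequality under the tilted product law gives
\[
\liminf_{\eta\to0}\E[\mathbf Z^2\mathbf X;\text{good}]\ge e^{c_1T}(1-C/T).
\]
Fix $T$ so that the right side exceeds $4$ and $e^{-c_2T/2}\le1/4$. Then choose $\rho_0\le2e^{-2c_2T}f(1/2)$ so that
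\begin{equation}\label{eq:gain}
\E[\mathbf Z^2\mathbf X;\text{good}]\ge4\qquad\text{for all }\rho\le\rho_0.
\end{equation}

\paragraph{Step 2: a block.} Fix such a $\rho$. Choose $v\in(0,1/2]$ with $v\mathbf X\le1$ for all outcomes. A block is a ternary tree of depth $\lceil T/\eta\rceil$ whose nominal transitions draw the copies of $Z$. A leaf that is not good is a sink of value $v\mathbf X$.

A good leaf moves with probability $u$ to an \emph{exit} of value $v$, and otherwise to the fail state. We choose $u\in(\mathbf X,2\mathbf X]$ so that $D_f(\mathrm{Ber}(\mathbf X)\|\mathrm{Ber}(u))=\rho$. This is possible because the divergence at $u=2\mathbf X$ is at least $2\mathbf Xf(1/2)\ge\rho$. Apply Lemma~\ref{lem:gadget} with slope $1/f'((1-\mathbf X)/(1-u))>1$ in place of $\gamma$. It shows that the worst case exits with probability $\mathbf X$.

Thus every leaf has value $v\mathbf X$. By Lemma~\ref{lem:gadget}, $\E[ZX]=1$ and backward induction, each internal node has value $v$ times the product of the $X$'s leading to it, and the worst case has density $Z$ there. In particular the root has value $v$.

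Index the good leaves by $j\in[J]$. Let $P_j$ and $Q_j$ be the nominal and worst-case probabilities of exiting through leaf $j$. By \eqref{eq:gain},
\[
\sum_{j}\frac{Q_j^2}{P_j}=\E\Big[\frac{\mathbf Z^2\mathbf X^2}{u};\text{good}\Big]\ge2.
\]

\paragraph{Step 3: concatenation.} Join $n$ blocks by making each exit the root of a next block. The state records the position in the current tree and the vector $\mathbf c$ counting how often each exit has been used. So $S=O((n+1)^J)$ and $H=O(n)$. By the multinomial theorem, the probabilities of the final count vectors satisfy
\[
\sum_{\mathbf c}\frac{\mathsf Q(\mathbf c)^2}{\mathsf P(\mathbf c)}=\Big(\sum_j\frac{Q_j^2}{P_j}\Big)^n\ge2^n.
\]
Some final state therefore has $\mathsf Q^2/\mathsf P\ge2^n(n+1)^{-J}$. Put the hidden decision there, and make the other final states sinks of value $v$.

Let $\eps_n=2^{-n/4}v\mathsf Q/3$. Since $(\min_jQ_j)^n\le\mathsf Q\le1$, we have $\log(1/\eps_n)=\Theta(n)$. By Lemma~\ref{lem:hidden}, accuracy $\eps_n$ requires at least
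\[
\frac1{4\mathsf P}\ge\frac{v^2\,2^{n/2}}{36(n+1)^J}\cdot\frac1{\eps_n^2}
\]
episodes. This exceeds $\eps_n^{-p}$ for some $p>2$ and all large $n$. \qed

\subsection{Proof of Proposition~\ref{prop:opt}}\label{app:opt}

Under the stated conditions, \citet{domingues} prove that every algorithm has expected non-robust regret at least $\sqrt{H^3SAK}/(48\sqrt6)$ on some MDP of the following form. The agent moves deterministically until it acts at a leaf. It then enters an absorbing good state or an absorbing zero-reward state. The good state has probability $1/2$, except at one (step, leaf, action) triple, where it has probability $1/2+\epsilon$. The only reward is $1$ in the good state from a fixed step $h_0$ onward, and absorption always occurs by step $h_0$.

Such an MDP satisfies Assumption~\ref{ass}. Let $q(u)$ be the robust expectation of a $\mathrm{Ber}(u)$ value. A policy that misses the special triple with probability $\eta$ has non-robust loss $\eta\epsilon(H-h_0+1)$ and robust loss
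\[
\eta\,\big(q(1/2+\epsilon)-q(1/2)\big)\sum_{h=h_0}^H\kappa^{h-2}.
\]
Condition \eqref{eq:crit} gives $\phi\le\log$, so $\kappa^H\ge e^{-\rho H}\ge1/e$. It also shows that the two densities at $u=1/2$ have product at least $e^{-2}$. Each is at most $2$, so $q(1/2)\ge e^{-2}/4$. By joint convexity of $D_f$, the function $q$ is convex, and $q(0)=0$. Hence $q(1/2+\epsilon)-q(1/2)\ge2\epsilon q(1/2)$. So the robust loss is at least a constant times the non-robust loss. \qed

\section{Proofs for Theoretical Analysis of TAIL-VI}\label{app:regret}

Let $W_h^\pi$ and $W_h^\star$ solve the Bellman recursions with the operator $\sigma$, rewards $R_h+\tau$, and terminal value $\tau$. They take values in $[\tau,L]$. By Proposition~\ref{prop:dual}(a) and Assumption~\ref{ass},
\begin{equation}\label{eq:perturb}
V_h^\pi\le W_h^\pi\le V_h^\pi+2/K,\qquad V_h^\star\le W_h^\star.
\end{equation}

For given $(k,h,s,a)$, let $n,\widehat G,\oG$ be as in the algorithm, and let $G$ be the tail of $\oV_{h+1}^k$ under $P_h^\star(\cdot|s,a)$. Define
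\[
b_h^k(s,a)=\min\big\{1,\ \iota/n+d(\widehat G,G)^2\big\},
\]
with $b_h^k(s,a)=1$ if $n=0$. Since $d\le\pi/2$, we always have
\begin{equation}\label{eq:width}
d(\oG,G)\le2\sqrt{b_h^k(s,a)}.
\end{equation}
Let $\E_k$ denote expectation over a fresh trajectory of $\pi^k$ under $P^\star$, and put $B_k=\E_k\sum_hb_h^k(s_h,a_h)$.

\subsection{Key Lemmas}

\begin{lemma}[Typical event]\label{lem:typical}
With probability at least $1-\delta$, we have $\oV_h^k\ge W_h^\star$ for all $h,k$, and $\sum_kB_k\le CHSA\iota^3$.
\end{lemma}

The next lemma replaces Bernstein's inequality. Its quantity $w$ plays the role of a variance and telescopes along a trajectory. Put $\ell=2+\log(LH/\tau)\le C\iota$.

\begin{lemma}[One-step error]\label{lem:onestep}
Let $f$ be of type I, and let $d(G,\oG)\le\theta$. Define $w=2\rho+1/H+\log\sigma(\oG)-\E_G\log V$. Then
\[
w\ge-C\ell^3\theta^2\qquad\text{and}\qquad\sqrt{\sigma(\oG)}-\sqrt{\sigma(G)}\le C\ell^{3/2}\theta\sqrt{Lw_+}.
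\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:regret}}

Work on the event of Lemma~\ref{lem:typical}. Fix $k$ and drop it from superscripts. Along a fresh trajectory of $\pi=\pi^k$, write $b_h=b_h(s_h,a_h)$, and let $G_h,\oG_h$ be the corresponding tails. With $\alpha,p$ from Proposition~\ref{prop:nonexp}, define
\[
D_h=\oV_h(s_h)^\alpha-W_h^\pi(s_h)^\alpha\in[0,L^\alpha],\qquad e_h=\big(\sigma(\oG_h)^\alpha-\sigma(G_h)^\alpha\big)_+.
\]
For $r\ge0$ we have $(r+y)^\alpha-(r+y')^\alpha\le(y^\alpha-y'^\alpha)_+$. Proposition~\ref{prop:nonexp} therefore gives
\begin{equation}\label{eq:rec}
D_h\le e_h+\E_k[D_{h+1}^p\mid s_h]^{1/p},\qquad D_{H+1}=0.
\end{equation}
By \eqref{eq:perturb} and optimism, the regret of episode $k$ is at most $2L^{1-\alpha}D_1+2/K$. Steps 1--3 treat type I, where $\alpha=1/2$ and $p=2$.

\paragraph{Step 1: a maximal inequality.} From \eqref{eq:rec} we get $D_h^2\le2e_hD_h+\E_k[D_{h+1}^2\mid s_h]$. Let $\Xi=2\sum_he_hD_h$ and $x_k=\E_k\Xi$. Then $D_1^2\le x_k$, and $D_h^2$ is at most the nonnegative martingale $\E_k[\Xi\mid s_1,\dots,s_h]$. Put $M_h=\max_{i\le h}D_i^2\le L$ and $M_0=0$. Doob's inequality gives $\Pr(M_H\ge y)\le x_k/y$, so
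\begin{equation}\label{eq:doob}
\E_kM_H\le\tau+\ell x_k.
\end{equation}

\paragraph{Step 2: a weighted total variance bound.} Let $u_h=\log(\oV_h(s_h)/\tau)\in[0,\ell]$, so that $u_{H+1}=0$. Put
\[
w_h=2\rho+1/H+u_h-\E_k[u_{h+1}\mid s_h].
\]
Since $\oV_h(s_h)\ge\sigma(\oG_h)$, Lemma~\ref{lem:onestep} and \eqref{eq:width} yield
\begin{equation}\label{eq:eh}
(w_h)_-\le C\ell^3b_h,\qquad e_h^2\le C\ell^3L\,b_h\,(w_h)_+.
\end{equation}
We sum by parts, as in the usual proof of the martingale Carleson embedding:
\[
\sum_hM_h(u_h-u_{h+1})=\sum_hu_h(M_h-M_{h-1})\le\ell M_H.
\]
Because $M_h$ is determined by $s_1,\dots,s_h$, it follows that $\E_k\sum_hw_hM_h\le(2\rho H+1+\ell)\,\E_kM_H$. Next, $(w_h)_+D_h^2\le w_hM_h+L(w_h)_-$ and $L(1+\rho H)\le CH$. With \eqref{eq:doob} and \eqref{eq:eh}, these give
\[
L\,\E_k\sum_h(w_h)_+D_h^2\le C\ell^2H(x_k+\tau)+C\ell^3H^2B_k.
\]

\paragraph{Step 3: finishing part (a).} By \eqref{eq:eh} and Cauchy--Schwarz,
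\[
x_k^2\le C\ell^3B_k\big(\ell^2H(x_k+\tau)+\ell^3H^2B_k\big),
\]
which implies $x_k\le\tau+C\ell^5HB_k$. Hence
\[
\mathrm{Regret}(K)\le2+2\sqrt{LK\textstyle\sum_kx_k}\le C\iota^4\sqrt{LH^2SAK}.
\]

\paragraph{Step 4: part (b).} Couple $V\sim G_h$ and $V'\sim\oG_h$ by their quantiles. This coupling has finite support, so Proposition~\ref{prop:nonexp} applies and gives
\[
e_h^p\le L^{\alpha(p-1)}\E|V^\alpha-V'^\alpha|=L^{\alpha(p-1)}\int_\tau^L|G_h-\oG_h|\,\mathrm d(t^\alpha)\le2L^{\alpha p}\sqrt{b_h}.
\]
The last step uses \eqref{eq:width} and the fact that $\sin^2$ is $1$-Lipschitz. Minkowski's inequality applied to \eqref{eq:rec} now shows that $D_1\le2L^\alpha\sum_h(\E_kb_h)^{1/(2p)}$. By Jensen's inequality,
\[
\mathrm{Regret}(K)\le2+4LHK\Big(\frac1{HK}\sum_kB_k\Big)^{1/(2p)}\le CH^2K\Big(\frac{SA\iota^3}K\Big)^{1/(2p)}.
\]
This proves the theorem. \qed

\subsection{Proof of Lemma~\ref{lem:typical}}

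Draw $K$ independent successors for each $(h,s,a)$ in advance, and let the $i$th visit use the $i$th draw.

Suppose the angles $\arcsin\sqrt u$ and $\arcsin\sqrt{u'}$ differ by $\theta$. The two Bernoulli laws then have Hellinger affinity $\cos\theta$, so their KL divergence is at least $-2\log\cos\theta\ge\theta^2$. A fixed function on $\cS$ has at most $S$ nonempty upper level sets. By Chernoff's bound, its true tail $G$ and its empirical tail $\widehat G$ from $n$ draws satisfy
\begin{equation}\label{eq:chern}
\Pr\big(n\,d(\widehat G,G)^2>y\big)\le2Se^{-y},\qquad\text{and hence}\qquad\E\exp\big(n\,d(\widehat G,G)^2/2\big)\le3S.
\end{equation}

\paragraph{Optimism.} Apply \eqref{eq:chern} to $W_{h+1}^\star$, for all $(h,s,a)$ and all $J=\lfloor\log_2K\rfloor+1$ positive values of $n$. With probability at least $1-\delta/4$, every distance is at most $\sqrt{\iota/n}$. On this event, if $\oV_{h+1}^k\ge W_{h+1}^\star$, then $\oG$ dominates the true tail of $W_{h+1}^\star$. Since $\sigma$ respects dominance and $W_h^\star\le L$, backward induction gives $\oV_h^k\ge W_h^\star$.

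\paragraph{The sum of widths.} Following \citet{zhang}, call the table $(n_h^k(s,a))_{k,h,s,a}$ a \emph{profile}. Each entry is nondecreasing in $k$, so there are at most $(K+1)^{JHSA}$ profiles. Fix a deterministic profile and compute all $\oV_h^k$ from it and the draws. Then $\oV_{h+1}^k$ depends only on draws at steps after $h$.

For $0\le j<J$, let $\xi_{h,s,a,j}$ be the maximum over $k$ of $2^jd(\widehat G,G)^2$, for the function $\oV_{h+1}^k$ and the first $2^j$ draws at $(h,s,a)$. Fix $j$ and condition on the draws at steps after $h$. These variables are then independent over $(s,a)$, and $\E e^{\xi/2}\le3SK$ by \eqref{eq:chern}. Integrating out the steps $1,\dots,H$ in this order gives
\[
\E\exp\Big(\frac12\sum_{h,s,a}\xi_{h,s,a,j}\Big)\le(3SK)^{HSA}.
\]
Apply Markov's inequality with a union bound over profiles and $j$. With probability at least $1-\delta/4$, we obtain $\sum_{h,s,a,j}\xi_{h,s,a,j}\le CHSA\iota^3$ for every profile, including the realized one.

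A triple $(h,s,a)$ is visited at most once with $n=0$ and at most $2^j$ times with $n=2^j$. Therefore, along the realized trajectories,
\[
\sum_{k,h}b_h^k(s_h^k,a_h^k)\le HSA+\sum_{h,s,a,j}(\iota+\xi_{h,s,a,j})\le CHSA\iota^3.
\]
Finally, $b_h^k$ and $\pi^k$ are determined before episode $k$, and $e^{-y}\le1-y/2$ on $[0,1]$. So for each $h$, the partial products of $\exp(\frac12\E_kb_h^k-b_h^k(s_h^k,a_h^k))$ form a supermartingale. With probability at least $1-\delta/4$, for all $h$,
\[
\sum_k\E_kb_h^k\le2\sum_kb_h^k(s_h^k,a_h^k)+2\log(4H/\delta).
\]
Summing over $h$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:onestep}}

For a tail $G$, define $\Delta(G)=2\rho+1/H+\log\sigma(G)-\E_G\log V$, and let $z(\cdot)$ be the function from Proposition~\ref{prop:dual}(b). We first show that $\Delta(G)\ge1/H$ and
\begin{equation}\label{eq:ints}
\int_\tau^L\sqrt{G(1-G)}\,\frac{\mathrm dt}t\le C\ell^{3/2}\sqrt{\Delta(G)},\qquad
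\int_\tau^Lz(t)\sqrt{G(1-G)}\,\mathrm dt\le C\ell^{3/2}\sqrt{L\sigma(G)\Delta(G)}.
\end{equation}

\paragraph{Step 1: $\Delta$ controls the spread of $\log V$.} Write $\sigma=\sigma(G)$, $U=\log(V/\sigma)$ and $Y=ZV/\sigma$, so that $\E Y=1$. Condition \eqref{eq:crit} gives $\phi\le\log$. Hence $-\E\log Z\le\rho$ and $\sigma\ge\kappa\tau\ge\tau/e$, so $|U|\le\ell$. With $\psi(y)=y-1-\log y\ge0$,
\[
\E[\psi(Z)+\psi(Y)]\le-2\,\E\log Z-\E U\le\Delta(G)-1/H.
\]
We claim that $(1+Y)U^2\le C\ell^2(\psi(Z)+\psi(Y))$ pointwise. If $Y,Z\in[1/2,2]$, this follows from $U=\log Y-\log Z$ and $\psi(y)\ge c\log^2y$ on that interval. Otherwise $\psi(Z)+\psi(Y)\ge c(1+Y)$, and we use $|U|\le\ell$. Thus $\E[(1+Y)U^2]\le C\ell^2\Delta(G)$.

Let $M(u)=\E[(1+Y)\mathbf 1\{|U|\ge|u|\}]\le2$. Split the following integral at $|u|=H^{-1/2}$ and apply Cauchy--Schwarz:
\begin{equation}\label{eq:M}
\int_{-\ell}^\ell\sqrt{M(u)}\,\mathrm du\le\frac C{\sqrt H}+2\Big(\int_{H^{-1/2}}^\ell\frac{\mathrm du}u\Big)^{1/2}\Big(\int_0^\infty uM(u)\,\mathrm du\Big)^{1/2}\le C\ell^{3/2}\sqrt{\Delta(G)}.
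\end{equation}
For $u=\log(t/\sigma)$ we have $G(t)(1-G(t))\le M(u)$. This proves the first bound in \eqref{eq:ints}.

\paragraph{Step 2: the weighted integral.} We claim that $\Gamma=\sup_{z\ge z'}\omega(z)/\omega(z')$ is finite. By regularity and \eqref{eq:crit}, near each of $0$ and $\infty$ the function $\omega$ is either nonincreasing or bounded between positive constants. On the compact interval in between, it is positive and continuous. The claim follows.

Put $y(t)=tz(t)=\mu\,\omega(z(t))\,t/(t+\lambda)$. Since $z(\cdot)$ is decreasing, $y(t)\le\Gamma y(t')$ whenever $t\le t'$. At the largest point of the support, $z\le\E Z\le1$. Thus, whenever $G(t)>0$,
\begin{equation}\label{eq:y}
y(t)\le\Gamma L,\qquad y(t)G(t)\le\Gamma\sigma\,\E[Y\mathbf 1\{V>t\}].
\end{equation}
It follows that
\[
y(t)^2G(t)(1-G(t))\le\Gamma^2L\sigma\,\E[Y\mathbf 1\{U>u\}]\Pr(U\le u)\le\Gamma^2L\sigma M(u).
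\]
Since $z(t)\,\mathrm dt=y(t)\,\mathrm du$, \eqref{eq:M} gives the second bound in \eqref{eq:ints}.

\paragraph{Step 3: the lower bound on $w$.} Taylor's formula for $\sin^2$ shows that
\begin{equation}\label{eq:taylor}
d(G',G'')\le\theta\quad\Longrightarrow\quad|G'-G''|\le2\theta\sqrt{G'(1-G')}+\theta^2.
\end{equation}
Together with \eqref{eq:ints} for $\oG$, this gives
\[
w=\Delta(\oG)-\int_\tau^L(G-\oG)\,\frac{\mathrm dt}t\ge\Delta(\oG)-C\ell^{3/2}\theta\sqrt{\Delta(\oG)}-\ell\theta^2\ge-C\ell^3\theta^2.
\]

\paragraph{Step 4: the error bound.} We may assume $\sigma(\oG)>\sigma(G)$. For $x\in[0,\theta]$, let $G_x=T_xG$ and $\sigma_x=\sigma(G_x)$, and let $z_x(\cdot)$ be the associated function. For $x'<x$, insert the multipliers that are optimal for $G_x$ into \eqref{eq:dual} for $G_{x'}$. This gives
\[
0\le\sigma_x-\sigma_{x'}\le\int_\tau^Lz_x(t)\big(G_x(t)-G_{x'}(t)\big)\,\mathrm dt.
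\]
By \eqref{eq:y}, $z_x\le\Gamma L/\tau$ wherever the integrand is nonzero, so $x\mapsto\sigma_x$ is Lipschitz. Let $x'\uparrow x$ and use \eqref{eq:taylor} and \eqref{eq:ints}. For almost every $x$,
\[
\frac{\mathrm d}{\mathrm dx}\sqrt{\sigma_x}\le C\ell^{3/2}\sqrt{L\,\Delta(G_x)}.
\]
Since $G_\theta\ge\oG$, there is $x^\star\le\theta$ with $\sigma_{x^\star}=\sigma(\oG)$. For $x\le x^\star$ we have $\sigma_x\le\sigma(\oG)$ and $\E_{G_x}\log V\ge\E_G\log V$, so $\Delta(G_x)\le w$. Integrating over $[0,x^\star]$ completes the proof. \qed

\end{document}
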